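# A Sharp Sparse-Eigenvalue Threshold for Learned Sparse Recovery from Gradients under Independent Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based algorithms such as PLISA recover a sparse vector from gradients of a possibly nonconvex loss. Their guarantees assume that the Hessian has condition number at most $\kappa$ along $r$-sparse directions. We determine how small $r$ can be. Fix $\kappa\ge 6$, and let coordinate $j$ enter the support independently with probability $p_j\le 2/7$. The threshold is $R=\sum_j\ell_\kappa(p_j)$ for an explicit function $\ell_\kappa$.

If $r\le(1-\gamma)R$ for a fixed $\gamma>0$, there is a problem distribution on which every algorithm that accesses the data through the loss and its derivatives needs $e^{\Omega(R)}$ queries, however much it is trained. If $R\le(1-\gamma)r$ and $r$ is large, then $O(\kappa/\gamma)$ labelled training problems and $O(\log(1/\varepsilon))$ gradient evaluations give relative error $\varepsilon$ plus a statistical error, with high probability and without convexity. Neither count depends on the dimension or the sparsity, but the second hides a large function of $\kappa$ and $\gamma$. The hard losses are not quadratic.

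## 1 Introduction

When similar sparse recovery problems are solved many times, past instances can be used to design the solver. Chen, Sun and Song (2022) do this by unrolling the path-following method of Wang, Liu and Zhang (2014) and learning its entry-wise regularization, penalty and step size. Their capacity theorem for the resulting architecture, PLISA, states linear convergence to a statistical error for general losses.

The main hypothesis is their Assumption C.1. For $s^*$-sparse signals, it requires sparse eigenvalue bounds with ratio $\kappa$ at an order
$$r>(1+242\kappa+288\kappa^2)\,s^* .$$
This requirement is inherited from the analysis of the hand-designed method and does not reflect what training reveals about the supports. We ask two questions.

1. **Capacity:** What is the smallest order $r$ at which some architecture of reasonable size has such a guarantee?
2. **Generalization:** How far can training lower this order, and how many training problems does that take?

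We answer both for $\kappa\ge6$ and supports with independent coordinates of frequencies $p_j\le2/7$.

**1. An unconditional lower bound.** A constant factor below an explicit threshold $R(p)$, every algorithm that queries the loss locally needs exponentially many queries on some distribution with these frequencies. This holds for noiseless nonconvex problems, and for convex problems with any fixed positive relative noise level.

**2. A matching algorithm for nonconvex losses.** A constant factor above $R(p)$, an algorithm with one learned parameter per coordinate converges linearly to a statistical error, with high probability. In both results the factor can be arbitrarily close to one.

**3. The value of training.** The parameters can be learned from $O(\kappa/\gamma)$ labelled problems, where $\gamma$ is the relative distance to the threshold. Knowing the frequencies lowers the threshold below its value $\frac{(\kappa+1)^2}{4\kappa}\sum_jp_j$ for diffuse supports exactly when some frequency exceeds $2/(\kappa+1)$.

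## 2 Learning to Solve Sparse Estimation Problems

### 2.1 Problem space

Write $f(x)=L_n(Z_{1:n},x)$ for the empirical loss and $\|\cdot\|$ for the Euclidean norm. We scale the upper sparse eigenvalue to $1$. Throughout, $\kappa\ge6$ and $\mu=1/\kappa$.

**Definition 2.1.** The space $\mathcal P_r$ consists of the pairs $(f,\beta^*)$ with $f\in C^2(\mathbb R^d)$, $\beta^*\in\mathbb R^d$ and
$$\mu\|v\|^2\le v^\top\nabla^2f(x)\,v\le\|v\|^2\qquad\text{for all }x\text{ and all }r\text{-sparse }v. \tag{1}$$

This is condition (b) of Assumption C.1, with the order $r=s^*+2\tilde s$ left free. Put $S=\operatorname{supp}\beta^*$, $\sigma_j=\mathbf 1\{j\in S\}$ and $\|g\|_{(r)}=\max_{|D|\le r}\|g_D\|$. The *statistical error* is
$$\nu=\|\nabla f(\beta^*)\|_{(r)}\le\sqrt r\,\|\nabla f(\beta^*)\|_\infty .$$

A distribution on $\mathcal P_r$ has *profile* $p\in[0,2/7]^d$ if the $\sigma_j$ are independent with means $p_j$. The nonzero values and the loss may depend on $S$ in any way.

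### 2.2 Learned algorithms

A *local algorithm* adaptively queries points of $\mathbb R^d$ and receives the value and all derivatives of $f$ at each one. It may use unlimited computation, randomness, knowledge of the distribution, and any training data independent of the test problem.

PLISA with $T$ blocks of $K$ layers is a local algorithm with at most $KT+1$ queries. It remains one if its penalty, thresholding and step size are replaced by arbitrary neural networks.

### 2.3 The threshold

Let $t_\kappa=\frac{(\kappa+1)^2}{4\kappa}$ and $p_0=\frac2{\kappa+1}$. Define
$$R(p)=\sum_{j=1}^d\ell_\kappa(p_j),\qquad 
\ell_\kappa(p)=\begin{cases}t_\kappa\,p,&p\le p_0,\\[2pt] 1-\dfrac{1-p}{\kappa p},&p\ge p_0.\end{cases}$$
With $a=\max\{p,p_0\}$, both cases read
$$\ell_\kappa(p)=\frac pa\Big(1+\mu-\frac\mu a\Big),\qquad\text{where}\quad \frac{1+\mu}2\le1+\mu-\frac\mu a\le1 . \tag{2}$$
For $p>p_0$ we have $t_\kappa p-\ell_\kappa(p)=(\sqrt{t_\kappa p}-\sqrt{\mu/p})^2>0$.

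For example, let supports of mean size $s$ be spread uniformly over $N\ge7s/2$ coordinates. Then $R=t_\kappa s$ if $N\ge(\kappa+1)s/2$, and $R=N-\frac{N(N-s)}{\kappa s}$ otherwise. The synthetic regression experiments of Chen et al. use density $s/N=1/8$. At that density, learning the union support lowers the threshold exactly when $\kappa>15$.

## 3 Limits of Learned Architectures

How far can the order be lowered if the architecture and the amount of training are unrestricted?

### 3.1 First main result: lower bound

**Theorem 3.1 (Lower bound).** *For $\kappa\ge6$, $\gamma\in(0,1)$ and $\zeta>0$ there is $c>0$ with the following property. For every profile $p\in[0,2/7]^d$ and every integer $1\le r\le(1-\gamma)R(p)$, there are two distributions on $\mathcal P_r$, both with profile $p$ and $C^\infty$ losses, such that:*

*(i) in the first, $\beta^*$ is a global minimizer of $f$, so $\nu=0$;*

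*(ii) in the second, $f$ is convex and $\|\nabla f(\beta^*)\|\le\zeta\|\beta^*\|$.*

*Under either distribution, the output $\hat\beta$ of any local algorithm with at most $Q$ queries satisfies*
$$\mathbb P\big(\|\hat\beta-\beta^*\|\le\tfrac12\|\beta^*\|\big)\le(Q+4)\,e^{-cR(p)}.$$
*All these problems satisfy $\|\beta^*\|_\infty\le\kappa$ and $8|\nabla_jf(\beta^*)|\le|\nabla_jf(0)|\le\kappa$ for every $j$.*

The proof is in Appendix A. The last sentence gives the boundedness conditions of Assumption C.1. Since $\zeta$ is arbitrary, part (ii) rules out, for subexponentially many queries, an error bounded by any constant multiple of $\nu$, even for convex losses.

The construction starts from a spherical quadratic centred at a dense point. It flattens the quadratic in the direction of $\beta^*$, but only inside a cone that a query is exponentially unlikely to hit. The amplitudes of $\beta^*$ are chosen so that this direction has mean zero and is too spread out to violate (1).

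## 4 Capacity at the Threshold

### 4.1 Architecture

The learnable parameter is a vector $\omega\in[7\mu,1+\mu]^d$. It assigns a cost to each support:
$$\phi_j(q)=1+\mu-\omega_j+q\,\frac{\omega_j^2}{4\mu},\qquad \operatorname{cost}_\omega(S)=\sum_j\phi_j(\sigma_j).$$

The algorithm has $T$ blocks, each designed to halve the error. A block maintains an estimate $z$ of $\beta^*$ and a fractional estimate $q$ of the support indicator $\sigma$. Each layer evaluates the gradient at a hard-thresholded copy of $z$ and forms three update directions.

We show that the query point is already accurate, or the gradient exposes new coordinates carrying signal, or one of the three directions moves $(q,z)$ toward $(\sigma,\beta^*)$. A bounded number of correct moves suffices, so the block tries all sequences of moves. Appendix B specifies the algorithm.

### 4.2 Second main result: capacity

**Theorem 4.1 (Capacity).** *For $\kappa\ge6$ and $\gamma\in(0,1)$ there is $C=C(\kappa,\gamma)$ with the following property. Given $r\ge10/\gamma$, $\omega\in[7\mu,1+\mu]^d$ and $T\ge1$, a deterministic algorithm uses at most $CT$ gradient evaluations and satisfies*
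$$\|\hat\beta-\beta^*\|\le C\big(2^{-T}\|\beta^*\|+\nu\big) \tag{3}$$
*on every problem in $\mathcal P_r$ with $\operatorname{cost}_\omega(S)\le(1-\gamma)r$ and $|S|\le r/2$.*

The proof is in Appendix B. This theorem uses neither convexity nor a distribution on supports. With Theorem 3.1, it determines the order needed in Assumption C.1.

**Corollary 4.2.** *Fix $\kappa\ge6$ and $\gamma\in(0,1)$, and consider the $s^*$-sparse problems in $\mathcal P_r$. If $t_\kappa s^*\le(1-\gamma)r$ and $r\ge10/\gamma$, then (3) is attainable on all of them with $CT$ gradients. If $r\le(1-\gamma)t_\kappa s^*$ and $d\ge(\kappa+1)s^*/2$, there is a distribution of noiseless such problems on which a local algorithm needs $e^{\Omega(s^*)}$ queries to reach relative error $1/2$ with constant probability.*

*Proof.* For the first claim take $\omega_j=1+\mu$. Then $\operatorname{cost}_\omega(S)=t_\kappa|S|$, and $t_\kappa>2$ gives $|S|\le r/2$.

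For the second take $p_j=(1-\gamma/2)s^*/d\le p_0$, so that $r\le(1-\gamma/2)R(p)$. Apply Theorem 3.1(i) and condition on $|S|\le s^*$. This event has probability at least $\gamma/2$ by Markov's inequality. ∎

## 5 Generalization Analysis

How many problems are needed to learn $\omega$? Let $\hat p_j$ be the fraction of $m$ independent training problems whose support contains $j$. Let $\hat a_j$ be the nearest point to $\hat p_j$ in $[p_0,2/7]$, and put $\hat\omega_j=2\mu/\hat a_j\in[7\mu,1+\mu]$.

**Theorem 5.1 (Learning the parameters).** *Let $\kappa\ge6$, and draw the training and test problems independently from a distribution on $\mathcal P_r$ with profile $p\in[0,2/7]^d$. Then*
$$\mathbb E\operatorname{cost}_{\hat\omega}(S)\le\Big(1+\frac{\kappa+1}{2m}\Big)R(p).$$
*Suppose also that $R(p)\le(1-\gamma)r$, $r\ge40/\gamma$ and $m\ge(\kappa+1)/\gamma$ for some $\gamma\in(0,1)$. Then the algorithm of Theorem 4.1, run with $\hat\omega$ and margin $\gamma/4$, satisfies (3) with probability at least $1-2e^{-cr}$, where $c=c(\kappa,\gamma)>0$.*

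The proof is in Appendix C. Thus a dimension-free number of training problems reaches, within any fixed factor, the threshold that unlimited training cannot pass.

## 6 Related Work

**General losses.** The analyses of Wang et al. (2014), Jain et al. (2014) and Chen et al. (2022) use orders proportional to $\kappa^2s^*$. Axiotis and Sviridenko (2022) obtain $O(\kappa s^*)$ for sparse convex optimization. They adapt entry-wise weights during the run, an idea related to our variable $q$.

**Lower bounds.** Lin, Mirrokni and Woodruff (2026) exclude output sparsity $O(\kappa^{1-\gamma}s^*)$ for polynomial-time sparse least squares, under a small-set expansion hypothesis. Zhang, Wainwright and Jordan (2014) prove conditional bounds on prediction error. Those results concern explicit matrices. Theorem 3.1 is an oracle bound for parameter recovery. It is unconditional, has the exact leading constant, and depends on the support distribution.

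**Least squares and $\ell_1$.** Put $\delta_r=\frac{\kappa-1}{\kappa+1}$ and $r=ts^*$. Then $r>t_\kappa s^*$ is the condition $\delta_r<\sqrt{(t-1)/t}$ of Cai and Zhang (2014). They prove it sharp for $\ell_1$ minimization when $t\ge4/3$; the counterexample for $t=2$ is due to Davies and Gribonval (2009). Corollary 4.2 shows that the same constant governs all local algorithms on general losses. Chen and Li (2016) and Needell, Saab and Woolf (2016) give isometry conditions for weighted $\ell_1$ minimization with support information. Their results concern that particular decoder and linear measurements.

**Borrowed techniques.** The rank-one flattening follows the counterexample of Cai and Zhang, and the sampling step in Lemma B.3 is a form of their polytope lemma. Hiding a random direction from an oracle is a standard method; see Nemirovski and Yudin (1983) and Woodworth and Srebro (2016). Our treatment of coordinates outside the working set resembles analyses of generalized orthogonal matching pursuit (Wen et al., 2017).

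## 7 Discussion

For $\kappa\ge6$ and independent supports with frequencies at most $2/7$, the order $R(p)$ separates a bounded number of gradients per digit of accuracy from exponentially many.

The results have four limitations.

- The constant in Theorem 4.1 is exponential in a polynomial of $\kappa/\gamma$. The algorithm locates the threshold and is not a practical proposal.
- The error $\nu$ uses the $r$ largest entries of $\nabla f(\beta^*)$. It does not include the entry-wise refinement stated for PLISA.
- The lower bound does not apply to least squares, or to algorithms that read the data other than through the loss.
- Supports with dependent coordinates may be easier than their marginals suggest.

## A Lower Bound: Proof of Theorem 3.1

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables in $[0,b]$ and $\mathbb EX\le L$, then for $0<\lambda\le1$ each one-sided deviation of size $\lambda L$ has probability at most $\exp(-\lambda^2L/(3b))$.

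Write $R=R(p)$. Let $\epsilon>0$ be sufficiently small in terms of $\kappa,\gamma,\zeta$.

**Step 1: the signal.** Put $a_j=\max\{p_j,p_0\}\in[1/\kappa,2/7]$. Draw a pool $W$ containing each $j$ independently with probability $p_j/a_j$. Given $W$, put each $j\in W$ into $S$ independently with probability $a_j$. The profile is then $p$. Define
$$\beta_j^*=\sigma_j/a_j,\qquad z=\mathbf 1_W,\qquad U=\beta^*-z,\qquad N=|W|,\qquad V=\|U\|^2 .$$
On $W$ we have $|U_j|\ge1$, and on $S$ we have $U_j\ge\frac57\beta_j^*$. Hence $V\ge N$ and $\sqrt V\ge\frac57\|\beta^*\|$.

Given $W$, the $U_j$ with $j\in W$ are independent and centred, with variance $1/a_j-1$ and range at most $\kappa$. Hoeffding's inequality gives, for every fixed $x$,
$$\mathbb P\Big(\langle U,x-z\rangle>\epsilon\sqrt{R/2}\,\|x-z\|\ \Big|\ W\Big)\le e^{-\epsilon^2R/\kappa^2}. \tag{4}$$
Call $x$ *blind* if the event in (4) does not occur.

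By (2), $\mathbb EN-\mu\mathbb EV=R$ and $R\le\mathbb EN\le2R$, so $\mu\mathbb EV\le R$. Let $\mathcal G$ be the event that
$$N\ge\mathbb EN-\gamma R/4,\qquad\mu V\le\mu\mathbb EV+\gamma R/4,\qquad0\text{ is blind}.$$
Bernstein's inequality and (4) give $\mathbb P(\mathcal G^c)\le3e^{-cR}$ for some $0<c\le\epsilon^2/\kappa^2$. Off $\mathcal G$ take $f(x)=\frac12\|x-\beta^*\|^2$, which has all the required properties.

On $\mathcal G$ we have $V\ge R/2$, $\mu V\le2R$ and
$$N-r\ge\mu V+\gamma R/2\ge\mu(1+\gamma/4)V .$$
Any $r$ coordinates miss at least $N-r$ of the squared norm of $U$. So $u=U/\sqrt V$ satisfies
$$\langle u,v\rangle^2\le1-\mu(1+\gamma/4)\qquad\text{for every }r\text{-sparse unit }v. \tag{5}$$
A blind point satisfies $\langle u,x-z\rangle\le\epsilon\|x-z\|$, and therefore
$$\|x-\beta^*\|^2\ge\|x-z\|^2-2\epsilon\sqrt V\|x-z\|+V\ge(1-\epsilon^2)V. \tag{6}$$

**Step 2: the loss on $\mathcal G$.** Choose $\psi\in C^\infty(\mathbb R)$ vanishing on $(-\infty,0]$, with $0\le\psi''\le1$, $\psi''=1$ on $[\epsilon,1]$ and $\psi''=0$ on $[2,\infty)$. Let $A=(1-4\epsilon)^{-2}$ in case (i) and $A=(1+\epsilon)^{-2}$ in case (ii). Set
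$$\chi(y)=\langle u,y\rangle-\epsilon\sqrt{1+\|y\|^2},\qquad F(y)=\tfrac12\|y\|^2-A\psi(\chi(y)),$$
$$f(x)=\frac{V}{t_0^2(1+A\epsilon)}\,F\Big(\frac{t_0(x-z)}{\sqrt V}\Big),$$
where $t_0>0$ is chosen below. We have
$$\nabla^2F=I-A\psi''(\chi)\,\nabla\chi\nabla\chi^\top+A\epsilon\,\psi'(\chi)\,\nabla^2\sqrt{1+\|y\|^2}.$$
Since $0\le\psi'(\chi)\le\|y\|$, the last term lies between $0$ and $A\epsilon I$. Also $\|\nabla\chi-u\|\le\epsilon$. For every unit $v$ it follows that
$$\frac{1-A(|\langle u,v\rangle|+\epsilon)^2}{1+A\epsilon}\le v^\top\nabla^2f\,v\le1 . \tag{7}$$
As $A\to1$ when $\epsilon\to0$, (5) and (7) imply (1) for small $\epsilon$.

At a blind point the argument of $\psi$ is strictly negative. Near such a point, $f$ coincides with
$$f_W(x)=\frac{\|x-z\|^2}{2(1+A\epsilon)},$$
which depends only on $W$. In particular, $\nabla f(0)=-\mathbf 1_W/(1+A\epsilon)$.

*Case (i).* The function $F$ is coercive because $\psi'\le2$. On each sphere about the origin it is minimized in direction $u$. Moreover $F(u)\le\frac12-\frac A2(1-3\epsilon)^2<0=F(0)$. So some point $t_0u$ with $t_0>0$ is a global minimizer of $F$. With this $t_0$, the vector $\beta^*$ minimizes $f$.

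*Case (ii).* Take $t_0=1$. By (7), $f$ is convex. We have $\nabla F(u)=\vartheta u$ with
$$\vartheta=1-A\,\psi'(1-\sqrt2\epsilon)\,(1-\epsilon/\sqrt2)\in[0,6\epsilon].$$
Thus $\nabla f(\beta^*)=\vartheta U/(1+A\epsilon)$. By (6) at $x=0$, its norm is at most $7\epsilon\|\beta^*\|\le\zeta\|\beta^*\|$. The entry-wise condition holds once $48\epsilon\kappa\le1$.

**Step 3: the queries.** Condition on $W$, the training data and the algorithm's randomness. Run the algorithm on $f_W$. This fixes at most $Q$ queries and one output. By (4), all of them are blind except with probability $(Q+1)e^{-cR}$.

If they are all blind and $\mathcal G$ holds, induction over the queries shows that the run on $f$ is identical. Then (6) gives
$$\|\hat\beta-\beta^*\|\ge\sqrt{(1-\epsilon^2)V}>\tfrac12\|\beta^*\| .$$
Adding $\mathbb P(\mathcal G^c)$ completes the proof. ∎

## B Capacity Analysis: Proof of Theorem 4.1

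Assume the hypotheses of Theorem 4.1 throughout this appendix. Each $\phi_j$ is affine and increasing, with $\phi_j(0)\ge0$. Also $\phi_j(\frac12)\ge1$, since $(\omega_j-4\mu)^2\ge8\mu^2$. Hence
$$\phi_j(q)\ge\min\{1,2q\}\qquad(0\le q\le1). \tag{8}$$

### B.1 Key lemmas

For scalars $h$ and $g$, put
$$k(h,g)=-g^2+(1+\mu)hg-\mu h^2=\tfrac{(1-\mu)^2}4h^2-\big(g-\tfrac{1+\mu}2h\big)^2 .$$

**Lemma B.1 (Gradient bounds).** *Let $h=x-\beta^*$ and $g=\nabla f(x)$.*

*(a) If $\operatorname{supp}h\subseteq D$ and $|D|\le r$, then $\sum_{j\in D}k(h_j,g_j)\ge-\nu\|h\|-\nu^2$.*

*(b) If $M$ is a positive integer, $\|h\|_0\le Mr$ and $|E|\le Mr$, then $\|g_E\|\le3M\|h\|+\sqrt M\nu$.*

*(c) If $\|h\|_0\le r$, then $\mu\|h\|-\nu\le\|g\|_{(r)}\le3\|h\|+\nu$.*

*Proof.* Write $g=\nabla f(\beta^*)+Hh$, where $H$ is the average Hessian on the segment from $\beta^*$ to $x$. Its principal submatrices of order at most $r$ have spectrum in $[\mu,1]$. In (a) this gives $\|g_D-\frac{1+\mu}2h\|\le\frac{1-\mu}2\|h\|+\nu$, and squaring proves the claim.

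For (b), split $E$ and $\operatorname{supp}h$ each into at most $3M$ sets of size at most $\lfloor r/2\rfloor$. Every resulting block of $H$ has norm at most $1$, so $\|(Hh)_E\|\le3M\|h\|$. Also $\|\nabla f(\beta^*)_E\|\le\sqrt M\nu$.

Part (c) follows from (b) and $h^\top Hh\ge\mu\|h\|^2$. ∎

Next consider one coordinate, dropping its index. Its state is $(q,z)\in[0,1]\times\mathbb R$, and it is treated in one of two ways.

- It may be *active* if $q>\frac12$ or $|z|\ge1$. Then set $x=z$, $\hat n=\pi=1$ and $\xi=0$.
- It may be *inactive* if $q\le\frac12$ and $|z|\le1$. Then set $x=0$ and
$$\hat n=\max\Big\{q,\frac{(1+\mu)|z|}2\Big\},\qquad\pi=\frac{\hat n-q}{1-q},\qquad\xi=\frac{(1+\mu)z}{2\hat n},$$
with $\xi=0$ if $\hat n=0$.

Let the truth be $(\sigma,\beta)$, with $\sigma\in\{0,1\}$ and $\beta=0$ if $\sigma=0$. Put $h=x-\beta$ and $n=\pi+(1-\pi)\sigma$. Below, $n$ is the probability of including the coordinate in a test set, and $\hat n$ is the algorithm's prediction of $n$. In both cases $n,\hat n\in[0,1]$, $|\xi|\le1$, $n=1$ whenever $h\ne0$, and
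$$n-\hat n=(1-\pi)(\sigma-q),\qquad(1+\mu)(z-x)=2\hat n\xi. \tag{9}$$

**Lemma B.2 (Linearization).** *Let $y=(1+\mu)(z-\beta)+2\xi(1-\pi)(\sigma-q)$. For every $g$,*
$$n\,k(h,g)\le yg+n\xi^2-\mu h^2. \tag{10}$$
*There are explicit $u,u'\in[-\kappa,\kappa]$, not depending on $(\sigma,\beta)$, such that*
$$n(1+\xi^2)-\mu h^2\le\phi(\sigma)+u(\sigma-q)+u'(\beta-z). \tag{11}$$

*Proof.* Since $nh=h$, we have $nk(h,g)=-ng^2+(1+\mu)hg-\mu h^2$. Use $-g^2\le2\xi g+\xi^2$. The coefficient of $g$ becomes $(1+\mu)h+2n\xi$, which equals $y$ by (9). This proves (10).

For (11) there are four cases.

*Active, $q>\frac12$.* The left side is at most $1$, and $1\le\phi(q)$ by (8). Take $u=-\omega^2/(4\mu)$ and $u'=0$.

*Active, $q\le\frac12$.* Here $|z|\ge1$. Put $w=\omega-2\mu>0$, so that $\phi(1)=1+w^2/(4\mu)$ and $\phi(0)=1-\mu-w$. Take $u=0$ and $u'=-w\operatorname{sgn}z$. If $\sigma=1$, the claim follows from $w|h|\le\mu h^2+w^2/(4\mu)$. If $\sigma=0$, it reads $1-\mu z^2\le1-\mu+w(|z|-1)$, which holds.

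*Inactive, $\hat n>q$.* Here $|\xi|=1$, and the left side equals $(1+\mu)|z|+2(n-\hat n)-\mu\beta^2$. For both values of $\sigma$,
$$-\mu\beta^2\le\sigma\,\frac{\omega^2}{4\mu}-\omega\beta\operatorname{sgn}z .$$
Since $(1+\mu-\omega)|z|\le1+\mu-\omega$, we may take $u=2(1-\pi)$ and $u'=-\omega\operatorname{sgn}z$.

*Inactive, $\hat n=q$.* Here $n=\sigma$. By (8), the left side is at most $2\sigma\le\phi(q)+2(\sigma-q)$. Take $u=2-\omega^2/(4\mu)$ and $u'=0$. ∎

### B.2 One layer

A block receives an $\lfloor r/2\rfloor$-sparse centre $z^0$ and a radius $\rho>0$. We analyse it under the assumptions
$$\|z^0-\beta^*\|\le\rho,\qquad\nu\le c_0\rho, \tag{12}$$
where $0<c_0\le\mu/8$ is fixed in the proof of Lemma B.3. The rescaling $f\mapsto\lambda^{-2}f(\lambda\,\cdot)$ preserves (1), so we take $\rho=\sqrt r$. Set
$$\delta=\frac\gamma{10},\quad t=\frac{t_\kappa}{1-\delta},\quad\eta=\frac\mu{24},\quad\tau_0=\eta\sqrt{\frac{\delta\mu}2},\quad E_0=\Big\lfloor\frac1{\delta\tau_0^2}\Big\rfloor,\quad M=1+\Big\lceil\frac2\delta\Big\rceil+E_0 .$$
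Note that $\delta r\ge1$.

**Working sets.** Let $\Omega_0=\operatorname{supp}z^0\cup\{j:\phi_j(0)\ge\delta/2\}$. A *working set* $\Omega$ is obtained by adding at most $E_0r$ indices to $\Omega_0$. Since $\sum_j\phi_j(0)\le r$, we have $|\Omega\cup S|\le Mr$.

Write $\Phi(q)=\sum_{j\in\Omega}\phi_j(q_j)$. For $j\notin\Omega_0$,
$$\phi_j(1)\ge\frac{\omega_j^2}{4\mu}\ge t_\kappa(1-\delta/2)^2\ge t(1-2\delta).$$
Consequently
$$\Phi(\sigma)+t\,|S\setminus\Omega|\le\frac{\operatorname{cost}_\omega(S)}{1-2\delta}\le(1-8\delta)r. \tag{13}$$

**Budgets and states.** A *budget* $B$ is a multiple of $\delta r$ in $(0,r]$. It is *correct* if
$$\Phi(\sigma)+4\delta r\le B\le\Phi(\sigma)+5\delta r .$$
A correct budget exists by (13). The state $\theta=(q,z)$ lies in the compact convex set
$$\mathcal K=\{(q,z)\in[0,1]^\Omega\times\mathbb R^\Omega:\ \Phi(q)\le B-4\delta r,\ \|z-z^0\|\le\sqrt r\}.$$
If $\mathcal K$ is nonempty, it contains $(0,z^0)$. If $B$ is correct, it contains $\theta^*=(\sigma_\Omega,\beta^*_\Omega)$.

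**Algorithm 1 (layer at state $\theta\in\mathcal K$).**

1. Apply the rules preceding Lemma B.2 to $(q_j,z_j/\tau)$ for $j\in\Omega$. Decrease $\tau$ from $\infty$, activating tied coordinates one at a time. Stop as soon as $\sum_j\hat n_j\ge B-1$ or $\tau=\tau_0$.
2. Let $x$ equal $z$ on the active coordinates and $0$ elsewhere. Query $g=\nabla f(x)$.
3. Let $J$ index the $r$ largest $|g_j|$ outside $\Omega$, or all of them if there are fewer.
4. With $y_j,u_j,u_j'$ from Lemma B.2, applied to $z_j/\tau$ and $\beta_j^*/\tau$, define
$$\mathcal L_1=\sum_{j\in\Omega}(n_j-\hat n_j),\qquad\mathcal L_2=\sum_{j\in\Omega}y_j\frac{g_j}\tau,$$
$$\mathcal L_3=\mathcal L_2-\mathcal L_1+\sum_{j\in\Omega}\Big[u_j(\sigma_j-q_j)+u_j'\frac{\beta_j^*-z_j}\tau\Big].$$
Each $\mathcal L_i$ has the form $\langle v_i,\theta^*-\theta\rangle$, where $v_i$ is computable without knowing $\theta^*$. Return $x,J,v_1,v_2,v_3$.

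In step 1, the limit of $\sum_j\hat n_j$ as $\tau\to\infty$ is at most $\Phi(q)\le B-4$, by (8). The sum grows continuously except for jumps of size at most one. So at the stopping point $\sum_j\hat n_j\le B$.

**Lemma B.3 (Progress).** *There are $c_0,C_1>0$, depending only on $\kappa$ and $\gamma$, such that the following holds under (12) for every working set, correct budget and state. Each $\|v_i\|\le C_1\sqrt r$, and at least one of these alternatives occurs:*

*(a) $\|x-\beta^*\|\le\eta\sqrt r$;*

*(b) $\|\beta_J^*\|^2\ge\delta\tau_0^2r$;*

*(c) $\langle v_i,\theta^*-\theta\rangle\ge\delta r$ for some $i$.*

*Proof.* Let $h=x-\beta^*$. In the formulas of this proof, $z,x,\beta^*,h,g$ and $\nu$ are divided by $\tau\ge\tau_0$. Lemma B.1 is homogeneous and still applies.

*Norm bounds.* We have
$$\|h\|\le\|x-z\|+\|z-\beta^*\|\le(\sqrt M+2/\tau_0)\sqrt r,\qquad\nu\le c_0\sqrt r/\tau_0 .$$
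Choose $c_0\le\mu/8$ so that $\nu\|h\|+\nu^2\le\delta r$. Lemma B.1(b) gives $\|g_\Omega\|=O(\sqrt r)$. Every coefficient of $v_i$ at coordinate $j$ is $O(1+|g_j|)$, and $|\Omega|\le Mr$. The implied constants depend only on $\kappa$ and $\gamma$, so $C_1$ exists.

For the rest, suppose that (b) fails and that $\mathcal L_1<\delta r$. Then $\|\beta_J^*\|^2\le\delta r$ and
$$\sum_{j\in\Omega} n_j\le B+\delta r\le\Phi(\sigma)+6\delta r .$$

*A random test set.* Choose a random $D_1\subseteq\Omega$ with $\mathbb P(j\in D_1)=n_j$ and $|D_1|\le\sum_jn_j+1$. To do so, lay half-open intervals of lengths $n_j$ end to end, and keep those hit by a uniformly shifted integer lattice.

Let $S'=S\setminus(\Omega\cup J)$. Choose $I\subseteq J\setminus S$ with $|I|=\lceil(t-1)|S'|\rceil$. This is possible: if $S'\neq\emptyset$, then $|J|=r$, while $t|S\setminus\Omega|+1\le r$ by (13). The definition of $J$ gives
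$$(t-1)\|g_{S'}\|^2\le\|g_I\|^2 .$$

The set $D=D_1\cup(S\setminus\Omega)\cup I$ contains $\operatorname{supp}h$. By (13),
$$|D|\le\sum_{j\in\Omega}n_j+t|S\setminus\Omega|+2\le(1-2\delta)r+2\le r .$$

*Coordinates outside $\Omega$.* For $j\in S'$, maximizing over $h_j$ gives $k(h_j,g_j)+\delta\mu h_j^2\le(t-1)g_j^2$. For $j\in S\cap J$, the same expression is at most $h_j^2=(\beta^*_j)^2$. For $j\in I$, we have $k(h_j,g_j)=-g_j^2$. Hence
$$\sum_{j\in D\setminus\Omega}k(h_j,g_j)\le\delta r-\delta\mu\|h_{\Omega^c}\|^2 .$$

*The main inequality.* Apply Lemma B.1(a) to $D$, take expectations, and use (10). This gives
$$\mathcal L_2\ge\sum_{j\in\Omega}(\mu h_j^2-n_j\xi_j^2)+\delta\mu\|h_{\Omega^c}\|^2-2\delta r. \tag{14}$$

If step 1 stopped with $\sum_j\hat n_j\ge B-1$, then (11) and (14) give
$$\mathcal L_3\ge\sum_{j\in\Omega}\hat n_j-\Phi(\sigma)-2\delta r\ge2\delta r-1\ge\delta r,$$
so (c) holds.

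Otherwise $\tau=\tau_0$. Since $\sum_jn_j\xi_j^2\le r$, (14) gives $\mathcal L_2\ge\delta\mu\|h\|^2-r-2\delta r$. If $\|h\|^2\ge2r/(\delta\mu)$, then $\mathcal L_2\ge\delta r$ and (c) holds. If not, multiplying by $\tau_0^2$ to restore the units gives (a). ∎

### B.3 One block

To *select* from a list of $\lfloor r/2\rfloor$-sparse points means to return one minimizing $\|\nabla f\|_{(r)}$. By Lemma B.1(c), if some listed point is within $\Delta$ of $\beta^*$, then
$$\|\text{selected point}-\beta^*\|\le\kappa(3\Delta+2\nu). \tag{15}$$

**Algorithm 2 (block).** Begin with a stage on $\Omega_0$. A *stage* on $\Omega$ does the following for every budget with $\mathcal K\ne\emptyset$.

1. Grow a ternary tree of depth $\lceil2C_1^2/\delta^2\rceil+1$ from the root $(0,z^0)$. At a node $\theta$, run Algorithm 1 and record $x$. Its children are the Euclidean projections of $\theta+\delta C_1^{-2}v_i$ onto $\mathcal K$, for $i=1,2,3$.
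2. If fewer than $E_0$ enlargements have led to $\Omega$, start a new stage on $\Omega\cup J$ from every node.

Finally, truncate every recorded point to its $\lfloor r/2\rfloor$ entries of largest magnitude, and select among the results.

The number of gradients used is bounded in terms of $\kappa$ and $\gamma$, whether or not (12) holds.

**Lemma B.4 (Contraction).** *Under (12), the block returns a point within $\rho/2$ of $\beta^*$.*

*Proof.* Consider a stage with a correct budget. At the root, $\|\theta-\theta^*\|^2\le|S|+r\le2r$. Under alternative (c), the corresponding child $\theta'$ satisfies
$$\|\theta'-\theta^*\|^2\le\|\theta-\theta^*\|^2-\frac{2\delta^2r}{C_1^2}+\frac{\delta^2r}{C_1^2}.$$
This can happen at most $2C_1^2/\delta^2$ times in succession. So some node of the stage satisfies (a) or (b).

In case (b), pass to the stage on $\Omega\cup J$. The successive sets $J$ are disjoint and avoid $\operatorname{supp}z^0$, so together they carry at most $r$ of the squared norm of $\beta^*$. Thus (b) occurs at most $E_0$ times, and some recorded point satisfies (a).

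Truncation at most doubles the distance to $\beta^*$, because $\beta^*$ is $\lfloor r/2\rfloor$-sparse. By (15), the output is within $\kappa(6\eta\rho+2c_0\rho)\le\rho/2$ of $\beta^*$. ∎

### B.4 Completing the proof

Put $\rho_0=2\kappa\|\nabla f(0)\|_{(r)}$ and $\beta_0=0$. If $\rho_0=0$, return $0$; Lemma B.1(c) then gives $\|\beta^*\|\le\kappa\nu$. Otherwise, for $i=0,\dots,T-1$, let $\beta_{i+1}$ be the output of the block with centre $\beta_i$ and radius $\rho_i=2^{-i}\rho_0$. Select $\hat\beta$ from $\beta_0,\dots,\beta_T$.

Lemma B.1(c) gives
$$\|\beta^*\|\le\rho_0/2+\kappa\nu,\qquad\rho_0\le6\kappa\|\beta^*\|+2\kappa\nu .$$
If $\rho_0<2\kappa\nu$, then $\beta_0$ is within $2\kappa\nu$ of $\beta^*$. Otherwise $\|\beta^*\|\le\rho_0$. In that case let $i$ be the first index with $i=T$ or $\nu>c_0\rho_i$. By Lemma B.4 and induction,
$$\|\beta_i-\beta^*\|\le\rho_i\le2^{-T}\rho_0+\nu/c_0 .$$
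In both cases (15) yields (3). ∎

## C Generalization Analysis: Proof of Theorem 5.1

Fix a coordinate and drop its index. With $\omega=2\mu/b$, its expected test cost is
$$G(b)=1+\mu-\frac{2\mu}b+\frac{\mu p}{b^2},\qquad G'(b)=\frac{2\mu(b-p)}{b^3}.$$
For $a=\max\{p,p_0\}$ we have $G(a)=\ell_\kappa(p)$. Note also that $t_\kappa=\mu/p_0^2$.

If $p\ge p_0$, then $|\hat a-p|\le|\hat p-p|$, so
$$G(\hat a)-G(a)=\frac{\mu(\hat a-p)^2}{p\,\hat a^2}\le\frac{t_\kappa(\hat p-p)^2}{a}.$$
If $p<p_0$, then either $\hat a=a$ or $p<p_0<\hat a\le\hat p$. Integrating $G'$ bounds the difference by $\mu(\hat p-p)^2/p_0^3$, which is the same expression.

Using $\mathbb E(\hat p-p)^2\le p/m$ and (2), we obtain
$$\mathbb EG(\hat a)-\ell_\kappa(p)\le\frac{t_\kappa\,p}{ma}\le\frac{2t_\kappa}{(1+\mu)m}\,\ell_\kappa(p)=\frac{\kappa+1}{2m}\,\ell_\kappa(p).$$
Summing over the coordinates proves the first claim.

Under the further hypotheses, $\mathbb E\operatorname{cost}_{\hat\omega}(S)\le(1-\gamma/2)r$. Taken jointly over the training and test supports, this cost is a sum of $d$ independent variables in $[0,t_\kappa]$. By Bernstein's inequality, it exceeds $(1-\gamma/4)r$ with probability at most $e^{-cr}$.

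By (8), $\ell_\kappa(p_j)\ge2p_j$, so $\mathbb E|S|\le(1-\gamma)r/2$. Hence $|S|>r/2$ also has probability at most $e^{-cr}$. Outside these two events, Theorem 4.1 applies with margin $\gamma/4$. ∎
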